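# Interruptible Error-Correcting Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust a pairwise tournament can be if it may be stopped after any round. Against an adversary who pays the difference in skill for each upset, the optimal asymptotic regret ratio is $2+\sqrt2$ for every number $n\ge3$ of players. A single deterministic algorithm, with no robustness parameter, has ratio $2+\sqrt2+O((\log n/t)^{1/4})$ simultaneously at all depths $t\ge C\log n$. No algorithm has a smaller constant, even if it only has to be ready at the two depths $t$ and $\lfloor\sqrt2\,t\rfloor$.

## 1 Introduction

Suppose a league must be ready to name its champion on any evening, because the season may be cut short without warning. Suppose also that some games are fixed. We would like a schedule under which, whenever play stops, crowning a weak player has cost the fixer an amount proportional to the length of the season so far.

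For a season planned in advance, Beygelzimer, Langford, and Ravikumar [4] achieve this with their error-correcting tournaments. These need not know the adversary's budget. They do need a robustness parameter $k$, which determines when the preliminary games end and the playoffs begin, and their guarantee applies once the playoffs are over.

We determine the best guarantee that can hold at all times. The answer depends on a special feature of their model: games between equally skilled players can be fixed for free. Two strong players may therefore lose to each other as often as the adversary likes, and the schedule must track the losses of groups as well as those of individuals.

**Previous Approaches** The tournaments of [4] have regret ratio about $5.5$ at logarithmic depth (for $n\le2^{62}$), and ratio tending to $4$ as $k/n\to\infty$. That paper proves lower bounds of $2$ in general and $3-2/n$ for a fixed number of rounds. A later version [5] treats a playoff series as one importance-weighted decision, measures depth by weight, and obtains a ratio tending to $3$ in that measure. Both versions fix $k$ in advance. We count rounds, as in [4].

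Selection with a known number of lies was solved by Ravikumar, Ganesan, and Lakshmanan [11]. For search with a constant fraction of lies, the thresholds $1/2$, $1/3$, and $1/4$ arise under different rules [3, 13]. Efremenko, Molter, and Zehavi [7] use ideas from feedback coding to make knockout brackets robust. In the prefix-bounded model [1], the adversary is constrained at every moment and the algorithm must be right once. Here the algorithm carries the obligation at every moment.

Russell and Zilberstein [12] make an arbitrary fixed-deadline algorithm interruptible at the cost of a factor of $4$ in time. An analogue of our question in online learning was answered by Harvey, Liaw, Perkins, and Randhawa [8], who found the exact anytime regret for two experts.

Our construction borrows overlapping knockouts from [4] (see also [6]) and weighted playoff series from [4]. It also uses structural facts about directed cuts from work on source location [10, 2, 9].

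**The Problem** There is a set $V$ of $n\ge2$ players with unknown skills $s_i\in[0,1]$. In each round a deterministic algorithm $B$ chooses disjoint pairs of players, based on earlier outcomes. An adversary $A$ chooses the skills and all outcomes, and pays $\max\{s_j-s_i,0\}$ whenever $i$ beats $j$.

An *interruptible* algorithm plays forever and names a winner $w_t$ after each round $t$. Its loss is $\ell_B(t)=\max_i s_i-s_{w_t}$. Let $\ell_A(t)$ be the adversary's total payment in the first $t$ rounds.

**Definition 1.** *The* regret ratio of $B$ at depth $t$ *is*
$$\rho_t(B)=\sup_A\frac{\ell_B(t)}{\ell_A(t)/t},$$
*where $0/0=0$.*

This is the regret ratio of [4] for the algorithm that runs $B$ for $t$ rounds. We want one $B$ for which it is small at all large $t$.

**Simple Strategies that Do Not Work** Three natural strategies miss the optimal constant.

*Restart with doubled depth.* Just before a run finishes, the last completed run accounts for about a quarter of all rounds. A guarantee of $4$ becomes a guarantee of $16$.

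*Repeat a knockout forever.* With three players, a knockout takes two rounds. If players 1 and 2 take turns winning, each loses once in four rounds. Either could be the only skilled player, so the limiting ratio is at least $4$.

*Keep the loss counts level.* Let players 1 and 2 split their games and always beat player 3. After $t$ rounds each of the three has about $t/3$ losses. Now let player 3 win all its games for $t/3$ rounds. Perhaps 3 is the only skilled player, or perhaps 1 and 2 are both skilled. Either explanation costs at most about $t/3$ over $4t/3$ rounds, which again forces a ratio of $4$.

**Summary of Results** We construct an interruptible algorithm with
$$\rho_t(B)\le2+\sqrt2+O\big((\log n/t)^{1/4}\big)\qquad\text{for all }t\ge C\log n$$
(Theorem 2). All implied constants in this paper are absolute. Thus ratio $3.42$ is reached at depth $O(\log n)$ and kept forever, below the bounds of [4] for tournaments that cannot be interrupted.

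For $n\ge3$, every algorithm has ratio at least $2+\sqrt2-7/t$ at one of the depths $t$ and $\lfloor\sqrt2\,t\rfloor$ (Theorem 4). Hence
$$\min_B\ \limsup_{t\to\infty}\rho_t(B)=2+\sqrt2 .$$
Equivalently, the critical budget is $1-1/\sqrt2\approx0.293$ per round.

Both the interruptions and the skill model matter. Ratio $3+o(1)$ is possible for three players at a known depth. It is also possible at unknown depth if only one player has nonzero skill (Proposition 1).

## 2 Single Elimination in Two Conferences

Sets of players are always nonempty. At any point in play, let $L(S)$ be the number of games in which a member of $S$ has lost to a nonmember. We call these games the *losses of $S$*, and write $L(v)$ for $L(\{v\})$. The *margin* of a player $w$ is
$$\mu(w)=\min\{L(S):w\notin S\},$$
and $\mu^*=\max_w\mu(w)$. Margins never decrease.

**Lemma 1.** (Margin) *For all skills, $\mu(w)(\max_i s_i-s_w)\le\ell_A$. Equality holds for some skills in $\{0,1\}$ with $\max_i s_i-s_w=1$.*

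**Proof:** Let $S_z=\{i:s_i>z\}$. A game in which $i$ beats $j$ is a loss of $S_z$ exactly when $s_i\le z<s_j$. So $\ell_A=\int_0^{\max_i s_i}L(S_z)\,dz$, and the integrand is at least $\mu(w)$ for $s_w\le z<\max_i s_i$. For equality, take the indicator of a set attaining $\mu(w)$. ∎

The algorithm never sees the skills, so $\rho_t(B)$ is the largest value of $t/\mu(w_t)$ over all sequences of outcomes.

Call $X$ *solid* if $L(Y)>L(X)$ for every proper subset $Y$ of $X$. Singletons are solid. Every set $S$ contains a solid set $X$ with $L(X)\le L(S)$, namely a smallest subset minimizing $L$. The next lemma and its corollary come from the theory of source location [2, 10, 9]. We include the proofs for completeness.

**Lemma 2.** (Solid Sets) *The union of two intersecting solid sets is solid. Pairwise intersecting solid sets have a common member.*

**Proof:** Let $X,Y$ be intersecting solid sets, and let $W$ minimize $L$ among subsets of $X\cup Y$. Say $W$ meets $X$. As the in-degree function of a digraph, $L$ is submodular, so
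$$L(W\cap X)\le L(X)+L(W)-L(W\cup X)\le L(X).$$
Hence $X\subseteq W$. Then $W$ meets $Y$, and likewise $Y\subseteq W$. Thus $X\cup Y$ is the only minimizer, and it is solid.

Let $X_1,\dots,X_r$ be a minimal counterexample to the second claim, so $r\ge3$. The sets $Y_i=\bigcap_{j\ne i}X_j$ are nonempty and pairwise disjoint. A game is a loss of at most one $Y_i$, and in that case it is also a loss of some $X_j$. So $\sum_iL(Y_i)\le\sum_jL(X_j)$. But with indices modulo $r$, the set $Y_i$ is a proper subset of $X_{i+1}$, because only the latter meets $X_i$. So $L(Y_i)>L(X_{i+1})$ for every $i$, a contradiction. ∎

**Corollary 1.** *$\mu^*$ is the minimum of $\max\{L(S),L(T)\}$ over disjoint sets $S,T$.*

**Proof:** Call this minimum $k$. Every player avoids one of any two disjoint sets, so $\mu^*\le k$. The solid sets with fewer than $k$ losses intersect pairwise, so some $w$ belongs to all of them. Then $\mu(w)\ge k$. ∎

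Split $V$ into two *conferences*. In a *knockout*, each conference plays a single-elimination tournament of any shape, and the two survivors meet in a final.

**Lemma 3.** (Knockout) *A set that does not contain the winner of a knockout suffers at least one loss in it. If the set also meets both conferences, it suffers at least two.*

**Proof:** The winner is joined to every player by a chain of wins. A chain ending in the set contains a loss of the set. Chains ending in different conferences have no game in common. ∎

One choice of conferences earns this second loss for every set that has lost less often than each of its members.

**Lemma 4.** (Split) *There are two conferences such that every set $S$ with $L(S)<\min_{v\in S}L(v)$ meets both.*

**Proof:** Such an $S$ contains a solid set with at least two members. We show by induction that every $Z\subseteq V$ can be colored red and blue so that each solid subset with at least two members gets both colors.

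Pick $v\in Z$ and color it red. By Lemma 2, the maximal solid subsets $Z_1,\dots,Z_r$ of $Z\setminus\{v\}$ partition it. For each $i$, consider $Z_i$ together with all solid sets that contain $v$ and meet $Z_i$. These sets intersect pairwise, so they have a common member $v_i$. Color $Z_i$ by induction, exchanging its colors if necessary so that $v_i$ is blue.

A solid subset of $Z$ with at least two members either lies in one $Z_i$, or contains $v$ and some $v_i$. In both cases it gets both colors. Both colors are used when $|Z|\ge2$, so taking $Z=V$ gives the conferences. ∎

Bárász, Becker, and Frank [2] construct, in polynomial time, a tree on $V$ in which every solid set is connected. The bipartition of that tree also satisfies Lemma 4, so a suitable split can be found efficiently.

## 3 Multiple Elimination: Interruptible Tournaments

**Algorithm Description** Throughout, let
$$\theta=\sqrt2-1,\qquad \kappa=2+\theta=1+\sqrt2,\qquad c=1+\kappa=\sqrt2\,\kappa=2+\sqrt2,\qquad g=\lceil\log_2n\rceil.$$
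After each round the algorithm names a player of largest margin, found by minimum cut computations.

Play is divided into phases. A phase that starts after $t$ rounds uses the parameters
$$m=\max\{4,\lceil(t/g)^{1/4}\rceil\},\qquad N=m^2g,\qquad M=m^3g.$$
The algorithm keeps a real number $h$, the *level*, initially $-2M$. When $M$ increases at the start of a phase, $h$ is first lowered so that $h+2M$ is unchanged. There are two kinds of phase.

*Open phase.* If every player has at least $h+N$ losses, choose conferences by Lemma 4, play $N$ knockouts, and add $2N/c$ to $h$.

*Title phase.* Otherwise choose a *champion* $w$ with $L(w)<h+N$. The conferences are $\{w\}$ and $V\setminus\{w\}$, so in a knockout the champion plays only the final.

The winner of each knockout receives a *token*, which is valid for this phase only. A player other than $w$ who holds tokens is a *challenger*. A *replay* is one game between $w$ and a challenger, in a round of its own. If $w$ wins a replay, it takes one token from that challenger. Otherwise no token moves.

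Let $K$ and $D$ count the knockouts and replays of the phase, both initially $0$. The phase consists of *batches* of the following form.

1. Play $M+\lfloor K/3\rfloor$ more knockouts, and update $K$.
2. While the number $H$ of challengers exceeds $\sqrt K$, form $\lfloor H/4\rfloor$ disjoint pairs of challengers holding at most $2K/H$ tokens each. The pairs play in parallel. The first member of a pair to win as many games as the other has tokens takes all of those tokens.
3. Each challenger who now holds $p$ tokens plays $\lfloor\theta p\rfloor$ replays.
4. Play further replays, with any challengers, until $D=\lfloor\theta K\rfloor$ or no challenger remains.

If $D=\lfloor\theta K\rfloor$, the phase ends and we add $G-\kappa N$ to $h$, where
$$G=K/\sqrt2-\sqrt K.$$
Otherwise $w$ holds every token and another batch begins. A title phase may last forever.

Step 2 is possible because at least half the challengers hold at most $2K/H$ tokens. Step 3 keeps $D\le\theta K$, because challengers hold only tokens from the current batch. The knockouts of an open phase or of a batch are overlapped as in Lemma 6 below, at a cost of about two rounds each.

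**Multiple Elimination Analysis** We start with what a title phase achieves. Let $\Delta(X)$ be the number of losses of $X$ during the phase.

**Lemma 5.** (Title Phase) *At any time in a title phase, $\Delta(X)$ is at least the number of tokens held outside $X$. When the phase ends, the following hold whenever the sets in a line are disjoint and $w\in S$:*
$$\begin{aligned}
\Delta(w)+\Delta(T)&\ge2G, &&(1)\\
\Delta(S)+\kappa\Delta(T)&\ge cG\quad\text{if }|S|\ge2, &&(2)\\
\Delta(S)+\Delta(U)+\sqrt2\,\Delta(T)&\ge cG, &&(3)\\
\Delta(w)&\le G+M. &&(4)
\end{aligned}$$

**Proof:** Give each token a *record*. It consists of the games of the token's knockout and, for each transfer, one game in which the new holder beat the old one. The transfer rules allow the records to be disjoint. If a token is held outside $X$, then either its knockout was won outside $X$ or some transfer moved it out of $X$. In both cases its record contains a loss of $X$. This proves the first claim.

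The champion plays $K+D$ games and holds one token for each win. So $\Delta(w)+\Delta(T)\ge K+D\ge\sqrt2K-1\ge2G$, which is (1).

For (2) and (3), consider the records just after step 2 of the last batch.

- A token held outside $T$ contributes at least $\kappa$ to the left side of (2). It is also outside $S$ or outside $U$, so it contributes at least $1+\sqrt2=\kappa$ to (3).
- A token held in $T$ contributes at least $2$ to (3). It also contributes at least $2$ to (2). Indeed, if its knockout was won outside $T$, then $T$ suffered a loss. Otherwise $S$, which meets both conferences, suffered two by Lemma 3.

So each left side receives at least $\kappa K$, less $\theta$ for each token held in $T$. A challenger in $T$ with $p$ tokens then plays more than $\theta p-1$ replays in step 3. Each is a loss of $S$ or of $T$, and none has been counted yet. There are at most $\sqrt K$ challengers, so both left sides are at least $\kappa K-\sqrt K\ge cG$.

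For (4), let the last batch have $k$ knockouts. Then $k\le M+(K-k)/3$, so $k\le(3M+K)/4$. The champion has won at least $K-k$ games, so
$$\Delta(w)\le D+k\le(\theta+\tfrac14)K+\tfrac34M.$$
Now (4) follows from $\sqrt K\le K/25+25/4\le K/25+M/4$ and $\theta+\frac14+\frac1{25}<1/\sqrt2$. ∎

Call $e(X)=L(X)-h$ the *excess* of $X$. The first invariant below explains the weight $\kappa$. Suppose that $e(S)\le e(T)$ and that $T$ stops losing. The level rises by about $1/c$ per round, so it reaches $L(T)$ after about $c\,e(T)$ rounds. At one loss per round, $S$ catches up in time if $e(T)-e(S)\le c\,e(T)$, that is, if $e(S)+\kappa e(T)\ge0$.

**Theorem 1.** (Invariants) *At the start of every phase, the following hold for disjoint sets.*

- (I1) *If $e(S)\le e(T)$, then $e(S)+\kappa e(T)\ge0$.*
- (I2) *If $e(S)\le e(T)$ and $|S|=1$, then $e(S)+e(T)\ge0$.*
- (I3) *If $e(S)\le e(U)\le e(T)$, then $e(S)+e(U)+\sqrt2\,e(T)\ge2cM$.*

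*In particular $\mu^*\ge h$. During a title phase, $\mu(w)$ is at least $h-\kappa N$ plus the number of tokens held by $w$.*

**Proof:** We use repeatedly that a weighted sum can only increase when its largest weight is moved to its largest term. In particular,
$$x+\kappa y\ \ge\ \tfrac c2(x+y)\ \ge\ y+\kappa x\qquad\text{for }x\le y.\tag{5}$$

Initially every excess is $2M$, so the invariants hold. Lowering $h$ with $h+2M$ fixed preserves them. By (I1), one of any two disjoint sets has nonnegative excess, so Corollary 1 gives $\mu^*\ge h$. It remains to analyze one phase. Write $e$ and $e'$ for the excess at its start and end.

*Open phase.* Let $e(S)\le e(T)$. If $e(S)\ge N$, both sets end with positive excess, since $2/c<1$. Otherwise $S$ meets both conferences by Lemma 4. Each knockout then adds at least $2$ to $L(S)+\kappa L(T)$: if the winner is in $T$ then $S$ loses twice, and otherwise $T$ loses. So $e'(S)+\kappa e'(T)\ge0$, and (I1) follows from (5).

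Every singleton ends with positive excess, which gives (I2). Each knockout inflicts losses on at least two of any three disjoint sets. The weights in (I3) are at least $1$ and sum to $c$, so (I3) is preserved.

*Start of a title phase.* Let $w\notin T$, and apply (I1) to $\{w\}$ and $T$. Either $e(T)\ge0$ or $e(T)\ge-\kappa e(w)$. As $e(w)<N$, we get $e(T)\ge-\kappa N$. Together with Lemma 5, this proves the claim about $\mu(w)$.

For $w\in S$ and $T$ disjoint from $S$, we have
$$e(w)+e(T)\ge-2\kappa N,\qquad e(S)+\kappa e(T)\ge-c\kappa N.\tag{6}$$
Indeed, in each inequality, if the first excess is at most $e(T)$ then (I2) or (I1) applies. Otherwise both excesses are at least $-\kappa N$.

For disjoint $S,U,T$ with $w\in S$ and $e(U)\le e(T)$, we also have
$$e(S)+e(U)+\sqrt2\,e(T)\ge2cM.\tag{7}$$
If $e(S)\le e(T)$, this is (I3). Otherwise, note that by (I3) the largest excess in any disjoint triple is at least $2M$, which exceeds $e(w)$. So $T$ has the largest excess among $\{w\},U,T$, and $e(S)>e(T)>e(w)$. Then (I3) for $\{w\},U,T$ implies (7).

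*End of a title phase.* We have $e'(X)=e(X)+\Delta(X)-G+\kappa N$. Adding (1)–(3) to (6) and (7) gives, for disjoint sets with $w\in S$,
$$\begin{aligned}
e'(w)+e'(T)&\ge0, &&(8)\\
e'(S)+\kappa e'(T)&\ge0\quad\text{if }|S|\ge2, &&(9)\\
e'(S)+e'(U)+\sqrt2\,e'(T)&\ge2cM\quad\text{if }e'(U)\le e'(T). &&(10)
\end{aligned}$$
For (10), first label $U,T$ by their order at the start, and then move the weight $\sqrt2$ if the order has changed. By (4) and $m\ge4$,
$$e'(w)\le M+cN\le2M.$$

Consider first the pairs and triples in which some set contains $w$. For pairs, (I1) and (I2) follow from (5), (8), and (9). Here, when $w\in S$ and $|S|\ge2$, the invariant (I2) applies only if $T$ is a singleton with $e'(T)\le e'(S)$, and then (9) and (5) give it. For triples, (I3) follows from (10).

Now let $U,T$ be disjoint sets avoiding $w$, with $e'(U)\le e'(T)$. Taking $S=\{w\}$ in (10) gives
$$e'(U)+\sqrt2\,e'(T)\ge2\kappa M,\qquad\text{and hence}\qquad e'(T)\ge2M.\tag{11}$$
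By (8), $e'(U)\ge-2M$. So $e'(U)+e'(T)\ge0$, which gives (I2), and (I1) by (5).

Finally, let a triple avoiding $w$ have final excesses $e_1\le e_2\le e_3$. Applying (11) to its first two sets gives
$$e_1+e_2+\sqrt2\,e_3\ge(e_1+\sqrt2\,e_2)+e_2\ge2\kappa M+2M=2cM.\qquad∎$$

**Theorem 2.** (Main Theorem) *For all $n\ge2$ and all outcomes, after every round $t$ the algorithm $B$ above names a player of margin at least*
$$\frac t{2+\sqrt2}-O\big(t^{3/4}\log^{1/4}n+\log n\big).$$
*Hence there is an absolute constant $C$ such that, for all $t\ge C\log n$,*
$$\rho_t(B)\le2+\sqrt2+C\left(\frac{\log n}{t}\right)^{1/4}.$$

**Proof:** Let $h$ be the level at the start of the phase containing round $t$. Let $K_0$ be the number of knockouts in earlier batches of that phase, with $K_0=0$ for an open phase. The champion holds all tokens from those batches, so Theorem 1 gives $\mu^*\ge h+K_0-\kappa N$. Since $N=O(\sqrt{tg}+g)$, the depth bound below (Theorem 3) gives the first claim. Lemma 1 gives the second. ∎

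The depth bound rests on two lemmas. The first overlaps knockouts as in [4, 6], with the added requirement that both conferences deliver their finalists on time.

**Lemma 6.** (Knockout Depth Bound) *For any two conferences and any $k\ge g$, we can play $k$ knockouts in $2k+O(\sqrt{kg})$ rounds.*

**Proof:** Put $a=\lceil4\sqrt{kg}\rceil$, $b=\lceil\sqrt k\rceil$, and $r_i=\lceil i/b\rceil\le b$. The final of knockout $i$ will be in round $f_i=2i+a+4b$.

We schedule each conference separately, so fix one. The *survivors* of knockout $i$ are the members of the conference who have not lost in it. Let $x_i$ be the number of survivors beyond $r_i$, or $0$ if there are at most $r_i$. Knockout $i$ is *ready* when $x_i=0$, and it is *closing* in the rounds $f_i-u$ with $0\le u<r_i$. Each round is filled in two passes, both in increasing order of $i$. A player is *free* if not yet assigned in this round.

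1. Suppose knockout $i$ is closing and the round is $f_i-u$. If $u=0$, its survivor plays the final. If $u\ge1$ and it has $u+1$ survivors, two free survivors play.
2. If knockout $i$ is not ready, it plays as many games between free survivors as possible, up to $x_i$.

We show by induction on rounds that knockout $i$ is ready by the end of round $2i+a+b$, and that the first pass can be carried out.

Assume that all deadlines before round $t$ have been met. If $i$ is closing in round $t$ and $r_j\le r_i$, then $j<i+b$, so $2j+a+b<f_i-b<t$. Hence $j$ is ready. In particular, $i$ has at most $r_i$ survivors when it starts closing.

It follows that $i$ has at most $u+1$ survivors at the start of each closing round $f_i-u$. Indeed, for $u\ge1$ the earlier closing knockouts are $u-2,u-4,\dots$ rounds from their finals. A final uses one player of the conference and any other game uses two, so these knockouts occupy at most $u-1$ players. This leaves two of any $u+1$ survivors free. The same count shows that the first pass occupies at most $r_i$ players, where $i$ is the last closing knockout. This is at most $r_j-1$ for every $j$ that is not ready.

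Let $y_j$ be the number of second-pass games in knockouts $1,\dots,j$. We claim that $y_j\ge x_j/2$, with $x_j$ taken at the start of the round. This is clear if knockout $j$ plays $x_j$ games in that pass. Otherwise at most one of its $x_j+r_j$ survivors remains free, so $2y_j+(r_j-1)\ge x_j+r_j-1$.

Let $X_j(t)$ be $x_1+\dots+x_j$ after round $t$, with $X_0=0$. By the claim, $X_j$ drops by at least one whenever it is positive, and
$$X_j(t)\le\tfrac12\big(X_j(t-1)+X_{j-1}(t-1)\big).$$
Put $\alpha=\sqrt{g/k}\le1$. Since $X_j(0)\le nj\le(n/\alpha)\exp(\alpha j)$, we obtain
$$X_j(t)\le\frac n\alpha\exp(\alpha j)\left(\frac{1+\exp(-\alpha)}2\right)^t\le\frac n\alpha\exp\left(\alpha j-\frac{\alpha t}2+\frac{\alpha^2t}8\right).$$
At $t=2j+a$ the exponent is at most $-3\alpha a/8+g/4\le-g$, so $X_j\le1/\alpha\le b$. After $b$ more rounds $X_j=0$, completing the induction. The last final is in round $2k+a+4b$. ∎

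**Lemma 7.** (Title Phase Depth Bound) *From the start of a title phase to the end of any batch, at most $\kappa K+O(\sqrt{Kg})$ rounds are played, where $K$ includes that batch.*

**Proof:** One iteration of step 2 takes at most $4K/H$ rounds. Since $H>\sqrt K\ge8$, it removes $\lfloor H/4\rfloor\ge H/6$ challengers. Summing a geometric series, step 2 takes at most $24\sqrt K$ rounds.

The value of $K$ grows by a factor of at least $4/3$ per batch. By Lemma 6, steps 1 and 2 of all batches therefore take $2K+O(\sqrt{Kg})$ rounds. The replays take at most $\theta K$ more. ∎

It remains to add up the phases.

**Theorem 3.** (Depth Bound) *With $h$ and $K_0$ as in the proof of Theorem 2,*
$$t\le c(h+K_0)+O\big(t^{3/4}g^{1/4}+g\big).$$

**Proof:** Let $\bar m=\max\{4,\lceil(t/g)^{1/4}\rceil\}$. It suffices to bound the error term by $O(\bar m^3g)$.

The *lag* of a completed phase is its length $d$ minus $c$ times the amount it adds to the level. An open phase has $d\ge m^2g$ and lag $O(\sqrt{Ng})$, by Lemma 6. A title phase has $d\ge K\ge m^3g$ and lag $O(N+\sqrt{Kg})$, by Lemma 7. In both cases the lag is $O(d/m)$. It is also $O(\bar m^2g)$, because $d\le t\le\bar m^4g$.

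The phases with a given value of $m$ all start within an interval of $O(m^3g)$ rounds. So the completed ones other than the last have total lag $O(m^2g)$, and the last has lag $O(\bar m^2g)$. Summing over $m\le\bar m$, the total lag is $O(\bar m^3g)$. The initial value of $h$ and its reductions between phases together subtract at most $2\bar m^3g$. Thus the current phase began after at most $ch+O(\bar m^3g)$ rounds.

If the current phase is open, it lasts $O(\bar m^2g)$ rounds. If it is a title phase, the current batch has $K\le\frac43K_0+M$. Since $\frac43\kappa<c$, Lemma 7 shows that this batch ends within $cK_0+O(M)$ rounds of the start of the phase. ∎

## 4 Application to Learning

In the reduction of [4] from multiclass to binary classification, the players are labels and binary classifiers decide the games. Given features $x$, the skill of label $i$ is $s_i=\Pr[y=i\mid x]$.

Choose one of the first $t$ rounds uniformly, and count a binary error if the true label loses in that round. The probability of an error, minus the least probability achievable on the same pairings, is $r_t(x)=\ell_A(t)/t$. For $0<\varepsilon\le1$, Theorem 2 gives an absolute constant $C'$ such that
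$$\max_i\Pr[y=i\mid x]-\Pr[y=w_t\mid x]\le(2+\sqrt2+\varepsilon)\,r_t(x)$$
for every $x$ and every $t\ge C'\varepsilon^{-4}\log n$.

Since the bound holds at all these depths at once, the stopping time may depend on the example, on the outcomes so far, or on an outside deadline. The schedule does use the results of all games, so we do not claim the logarithmic sequential evaluation time of [5]. The lower bound below also applies to this setting, because its skill vectors can be rescaled to sum to one without changing the ratio.

## 5 Lower Bound

The adversary makes two players look evenly matched and a third look weak. An algorithm that spends little time on the first two is unprepared now. One that spends much time on them has collected too little evidence against the third.

**Theorem 4.** *Let $n\ge3$, and let $t,t'$ be positive integers with $t\le t'\le\sqrt2\,t$. Every interruptible algorithm $B$, even one that knows $t$ and $t'$, satisfies*
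$$\max\{\rho_t(B),\rho_{t'}(B)\}\ge2+\frac{t'}t-\frac6t.$$
*For $t'=\lfloor\sqrt2\,t\rfloor$, the right side is at least $2+\sqrt2-7/t$.*

**Proof:** Put $\gamma=t'/t$ and $r=2+\gamma$. Players 1, 2, and 3 always beat everyone else. Players 1 and 2 alternate wins against each other, and during the first $t$ rounds they always beat player 3.

In those rounds, let $x$ be the number of games between 1 and 2, and let $y$ be the number of games between 3 and either of them. A round contains at most one game within $\{1,2,3\}$, so $x+y\le t$.

Suppose that $y\ge t'/r$. Then $x\le2t/r$, so after round $t$ both $L(1)$ and $L(2)$ are at most $t/r+1/2$. By Corollary 1 and Lemma 1,
$$\rho_t(B)\ge\frac t{t/r+1/2}\ge r-\frac{r^2}{2t}\ge r-\frac6t.$$

Suppose instead that $y<t'/r$. From now on player 3 wins all its games. After round $t'$ we have $L(3)=y<t'/r$ and
$$L(\{1,2\})\le t'-t=(\gamma-1)t\le t'/r.$$
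The last inequality is $(\gamma-1)(2+\gamma)\le\gamma$, which is equivalent to $\gamma^2\le2$. So $\mu^*\le t'/r$, and $\rho_{t'}(B)\ge r$. ∎

The proof uses two stopping times, and it uses a skill vector with two equally good players. Neither can be removed from the theorem.

**Proposition 1.** *(a) For three players and any $k\ge1$ given in advance, margin $k$ can be guaranteed in $3k+1$ rounds.*

*(b) Let $n\ge3$. If the adversary must give one player skill $1$ and all others skill $0$, some interruptible algorithm has ratio at most $3+o(1)$ as $t\to\infty$.*

**Proof:** (a) Play three-round round robins until someone, say player 3, has at least $k$ losses. This takes $j\le k$ round robins, and $L(3)\le k+1$. Let 1 and 2 play each other through round $3k+1$. They then have at least $2k$ losses in total, so we may assume $L(2)\ge k$. Also $L(\{2,3\})=L(2)+L(3)-j\ge k$. Thus $\mu(1)\ge k$.

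(b) Let $L_1\le L_2\le L_3$ be the three smallest individual loss counts, and name a player with the fewest losses. If this is the wrong player, the adversary has paid at least $L_2$.

In stage $j=1,2,\dots$, play $jg$ knockouts using Lemma 6. Then, while $L_2<L_3$, let the two players with the fewest losses play each other. Each knockout adds at least $2$ to the total losses of any three players, and each extra game adds $1$ to $L_1+L_2+L_3$. So during stage $j$ this sum is at least $t-O(j^{3/2}g)$.

The gap $L_3-L_2$ is zero when a stage begins and does not grow during the extra games, so it is $O(jg)$. Since $j=O(1+\sqrt{t/g})$, we get $3L_2\ge t-o(t)$. ∎

## 6 Conclusion

The optimal regret ratio of a tournament that may be stopped at any time is $2+\sqrt2$. One efficient schedule comes within any fixed $\varepsilon$ of it at depth $O(\log n)$ and stays there. To leading order, being ready at two depths in the ratio $\sqrt2$ is as hard as being ready at all depths.

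We have not tried to optimize the term $(\log n/t)^{1/4}$. We also do not know whether the bound $2+\gamma$ of Theorem 4 is tight when play is known to stop between $t$ and $\gamma t$, for $1<\gamma<\sqrt2$.
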